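\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\T{\mathcal{T}}
\def\B{\mathcal{B}}
\def\F{\mathcal{F}}
\def\G{\overline{G}}

\title[The SQF policy with many flows]{Heavy traffic limit of the Shortest Queue First policy with many Poisson flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the stationary regime of $N$ parallel queues attended by one server under the Shortest Queue First (SQF) discipline, for large $N$. Arrivals are Poisson, individual loads are of order $1/N$, service time tails are dominated by one continuous light tail, and the total load $\varrho<1$ may approach $1$ at any polynomial rate. Suppose that the largest individual load is about $r/N$, and that a positive fraction of the flows nearly attain this load and have the dominating tail. We prove that the ranked workloads are then governed by the aggregate input alone. Up to an error $N^{1/2+o(1)}$, the work held outside the $k$ largest queues lies between the workloads of two $M/G/1$ queues with speeds $1+k(r\pm\delta)/N$, for any fixed $\delta>0$. When $N(1-\varrho)$ and the input variance have positive limits, this gives the joint limit law of the largest workloads, with an explicit algebraic Laplace transform, and no policy leaves asymptotically less work outside $k$ queues. At intermediate ranks, the workloads form plateaus described by the concave majorant of Brownian motion. The main step is to show that every flow with load below $(r-\delta)/N$ keeps a workload of at most $N^{o(1)}$, except with superpolynomially small probability.
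\end{abstract}

\maketitle

\section{Introduction}

A server with unit speed is shared by $N$ queues $\sharp 1,\dots,\sharp N$, each fed by its own flow of jobs. Let $U_i$ be the workload in queue $\sharp i$. The Shortest Queue First (SQF) policy operates as follows:
\begin{itemize}
\item among the non-empty queues, the one with the smallest workload is served, preemptively, ties being broken by the index;
\item the server idles only when all queues are empty.
\end{itemize}

This rule has been proposed for packet scheduling in the Internet \cite{BMO,CM}. It uses neither class labels nor rate measurements, yet it is expected to act as a priority scheme which leaves the congestion to the flows that cause it. Guillemin and Simonian \cite{GS1} began its stochastic analysis with two queues. A link carries many flows, however, and scheduling matters most near saturation. We therefore address the following question.

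\begin{problem}
\label{prob1}
For large $N$ and a total load $\varrho<1$ close to $1$, determine which flows carry the stationary workload, and find the joint distribution of the ranked workloads $U_{(1)}\geq U_{(2)}\geq\cdots$.
\end{problem}

The earlier analyses of SQF known to us all keep the number of queues fixed:
\begin{itemize}
\item[-] For two symmetric queues with exponential service times, the workload transform is expressed in \cite{GS1} by a series of iterates of an algebraic function. The workload tail is shown there to decay like that of the low priority queue under the Head of Line (HoL) policy. The asymmetric exponential case is solved in \cite{GS2}.
\item[-] For $N$ Markovian queues compared through their nominal workloads, Atar and Cohen \cite{AC} prove convergence in heavy traffic to a Walsh Brownian motion. A single queue then holds nearly all the work, but their method gives no information on which one.
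\item[-] A deterministic fluid model of TCP sources under SQF is solved in \cite{CM}.
\end{itemize}

We solve \textbf{Problem \ref{prob1}} for Poisson flows with comparable loads and light-tailed service times. The general assumptions are given in Section~\ref{ASS}; here we describe a basic case. The flows belong to finitely many classes, each containing a fixed positive proportion of them. Service times have a common continuous distribution with an exponential moment. In each class, the individual load multiplied by $N$ has a positive limit, and $r$ denotes the largest of these limits. Finally, $1-\varrho\geq N^{-C_0}$ for some constant $C_0$. For small $\delta,\eta>0$, the following then hold except with a probability smaller than any power of $1/N$.
\begin{itemize}
\item Every flow from a class with limit less than $r$ has a workload of at most $N^\eta$, however small the difference between the classes (Theorem~\ref{protect}).
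\item If $V_a$ is the workload of a single queue with speed $1+a$ fed by all the flows, then simultaneously for all $k$ (Theorem~\ref{collapse}),
\begin{equation}
\label{intro}
V_{k(r+\delta)/N}-N^{1/2+\eta}\;\leq\;\sum_{j>k}U_{(j)}\;\leq\; V_{k(r-\delta)/N}+N^{1/2+\eta}.
\end{equation}
\end{itemize}
Adding $kr/N$ to the speed amounts to removing $k$ of the fastest flows. Inequalities \eqref{intro} thus extend the analogy with HoL, found in \cite{GS1} for tails, to the sample paths.

Explicit limit laws follow (Theorem~\ref{limit}). If $N(1-\varrho)\to c>0$, the variables $U_{(k)}/N$ converge jointly, and the limiting Laplace transform is a finite product of algebraic functions. In particular,
$$
\E\, U_{(k)}\sim\frac{\sigma^2 r\,N}{2(c+(k-1)r)(c+kr)},
$$
where $\sigma^2$ is the limiting variance of the input per unit time. Hence no single queue dominates, in contrast with \cite{AC}. At ranks $1\ll k\leq N^{1/2-\varepsilon}$ the workloads form plateaus: the limit law of $U_{(2k)}/U_{(k)}$ has mass exactly $1/2$ at the point $1$.

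The limiting object is classical. It is the Legendre transform of the concave majorant of Brownian motion \cite{Gro,PU}, and product formulas like ours are known for tandem and priority queues \cite{DDR}. Reflected processes driven by one Brownian motion also describe the SRPT queue in heavy traffic \cite{BBP}, whereas rank-based routing to many servers leads to an Atlas model \cite{BBL}. Our contribution is to show that SQF converges to this object and selects the value $r$. The difficulty is that only about $\sqrt N$ queues are non-empty, so that a mean-field limit does not see them. A fast flow outgrows a slow one only if both are kept waiting, and the waiting flows are chosen by the policy itself. We must therefore solve the following.

\begin{problem}
\label{prob2}
Show that many queues cannot be non-empty unless many queues of fast flows are non-empty.
\end{problem}

Section~\ref{MA} sets out the model. In Section~\ref{CSQ}, comparisons with single queues bound the number of non-empty queues. \textbf{Problem \ref{prob2}} is solved in Section~\ref{FAST}. The main theorems are proved in Section~\ref{MAIN}, together with an estimate of the empty queue probability, and Section~\ref{CL} concludes. Two lemmas which concern the input only are proved in the Appendix.

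\section{Markovian analysis}
\label{MA}

\subsection{Evolution equations}

The flows are independent, and their parameters may depend on $N$. Jobs of flow $i$ arrive according to a Poisson process on $\mathbb{R}$ with rate $\lambda_i$, and their service times are i.i.d.\ copies of a positive variable $\T_i$. We set
$$
\nu_i(x)=N\lambda_i\P(\T_i>x),\qquad r_i=N\lambda_i\E\T_i=\int_0^\infty\nu_i(x)\,\mathrm{d}x,\qquad \varrho=\frac1N\sum_{i}r_i .
$$
Flow $i$ thus has load $r_i/N$. Let $W_i[s,t]$ be the work that it brings during $[s,t]$, with similar notation for other intervals, and let $W=\sum_iW_i$. The workloads satisfy
\begin{equation}
\label{path}
U_i(t)=U_i(s)+W_i(s,t]-\int_s^tI_i(u)\,\mathrm{d}u,\qquad s\leq t,
\end{equation}
where $I_i(u)$ is the indicator that queue $\sharp i$ is served at time $u$. For $a\geq0$, define
\begin{equation}
\label{Va}
V_a(t)=\sup_{s\leq t}\big(W[s,t]-(1+a)(t-s)\big).
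\end{equation}
This is the stationary workload of the $M/G/1$ queue with speed $1+a$ fed by all flows. For $\varrho<1$, the total workload $V_0$ vanishes at arbitrarily remote times. Running \eqref{path} from such times defines the stationary Markov process $(U_1,\dots,U_N)$. It is right-continuous and adapted to the filtration $(\mathcal{G}_t)$ of the input. Note that if $V_0(s_0)=0$ with $s_0\leq t$, the supremum in \eqref{Va} can be restricted to $s\in[s_0,t]$.

We write $U_{(1)}\geq\dots\geq U_{(N)}$ for the ranked workloads, and
$$
S_k(t)=\sum_{j>k}U_{(j)}(t),\qquad K(t)=\#\{i\mid U_i(t)>0\}.
$$
The \emph{age} of a non-empty queue is the time elapsed since it last became non-empty. When the time argument is omitted, it is understood to be $0$.

\subsection{Assumptions}
\label{ASS}

Fix constants $C_0\geq1$ and $r>0$. Fix also a continuous non-increasing function $\G\geq 0$ with $\G(0)=1$ and $\G(x)\leq C_0e^{-x/C_0}$. Throughout the paper, we assume that
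\begin{itemize}
\item[\textbf{A.1}] every flow satisfies $r_i\geq1/C_0$ and $\nu_i\leq C_0\G$;
\item[\textbf{A.2}] the total load satisfies $\varrho\leq1-N^{-C_0}$;
\item[\textbf{A.3}] for every $\delta>0$, there is $\beta>0$ such that, for large $N$, at least $\beta N$ flows satisfy both $r_i\geq r-\delta$ and $\nu_i\geq\beta\G$.
\end{itemize}
When $\G$ is everywhere positive, we call flow $i$ \emph{smooth} if $\T_i\leq C_0$ almost surely. Otherwise, no flow is called smooth. Where explicitly stated, we also assume that
\begin{itemize}
\item[\textbf{A.4}] for every $\delta>0$ and large $N$, all flows with $r_i>r+\delta$ are smooth.
\end{itemize}
The basic case of the Introduction satisfies \textbf{A.1}--\textbf{A.4}, with $\G$ the common tail. If the common distribution is unbounded, one may also include classes with bounded service times and arbitrary positive limits of $r_i$; these classes are ignored in the definition of $r$.

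Up to the end of Section~\ref{IP}, we fix $\delta\in(0,r/3)$ and the corresponding $\beta$, and set
$$
\B=\{i\mid r_i\geq r-\delta,\ \nu_i\geq\beta\G\},\qquad \F=\{i\mid r_i\geq r-2\delta\}\supset\B .
$$
Flows in $\B$ are called \emph{bulk} flows and flows in $\F$ are called \emph{fast}. The number of non-empty fast queues is denoted by $K_\F(t)$.

\subsection{Input estimates}

Set $L=(\log N)^2$. All inequalities are meant for large $N$. The letter $C$ denotes constants which may depend on the fixed parameters, but not on $N$.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-p})$ for every $p$. A property holds \emph{w.o.p.\ at all times} if, for every fixed $q$, it holds w.o.p.\ simultaneously for all values of its time variables in $[-N^q,N^q]$. Polynomially many such events can be intersected when the bounds are uniform, as they will always be below.

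We shall often use Chernoff's bound in the following form. If $Z$ is a Poisson variable or a sum of independent Bernoulli variables, then
\begin{equation}
\label{chernoff}
\P\big(\tfrac12\E Z-L\leq Z\leq2\E Z+L\big)\geq1-2e^{-L/2}.
\end{equation}

Let $D(u)$ be a predictable set of flows and let $0\leq\varphi(x)\leq1+x$. Denote by $W_D^\varphi[s,t]$ the sum of $\varphi(\text{service time})$ over the jobs which arrive at some time $u\in[s,t]$ from a flow in $D(u)$. We omit $\varphi$ when $\varphi(x)=x$.

\begin{lemma}
\label{input}
\textbf{a)} Suppose that $|D(u)|\leq d$ for all $u$, where $1\leq d\leq N$. Then w.o.p.\ at all times $s\leq t$,
\begin{equation}
\label{conc}
\Big|W_D^\varphi[s,t]-\int_s^t\sum_{i\in D(u)}\lambda_i\E\varphi(\T_i)\,\mathrm{d}u\Big|\leq L\Big(1+\sqrt{d(t-s)/N}\Big),
\end{equation}
and likewise for $(s,t]$. The probability bound is uniform in $D$, $d$ and $\varphi$.

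\textbf{b)} W.o.p.\ at all times $t$, the whole system is empty at some instant of $[t-N^{2C_0+1},t]$.
\end{lemma}

The proof is given in Appendix~\ref{AppA}. Assertion \textbf{b)} ensures that going back in time within a busy period keeps us in a window of polynomial length; we use this without further mention. We also apply \textbf{a)} to sets whose size is at most $d$ only w.o.p., by keeping their first $d$ elements. Taking $D=\{i\}$ in \eqref{conc} gives, for any fixed $\varepsilon>0$ and all $i$,
\begin{equation}
\label{single}
\Big|W_i[s,t]-r_i\frac{t-s}N\Big|\leq\varepsilon\frac{t-s}N+CL^2 .
\end{equation}

\section{Comparison with single queues}
\label{CSQ}

We compare two parts of the workload with single queues having spare capacity. In both cases we use the following consequence of $L\sqrt x\leq\varepsilon x/2+L^2/(2\varepsilon)$: for $x\geq0$ and $0<\varepsilon\leq1$,
\begin{equation}
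\label{elem}
0\leq z\leq 3L+L\sqrt x-\varepsilon x\quad\Longrightarrow\quad x\leq 8L^2/\varepsilon^2\ \text{ and }\ z\leq 4L^2/\varepsilon .
\end{equation}

\subsection{Large queues}

Let $D_k(u)$ be the set of the $k$ largest queues just before time $u$, and let $D'_m(u)$ be that of the $m$ largest fast queues, ties being broken by the index. These sets are predictable. Let $\Sigma_m(t)$ be the sum of the $m$ largest workloads among fast queues.

\begin{lemma}
\label{ranks}
\textbf{a)} If $K>k$ on $[s,t)$, then
$$
S_k(t)\leq S_k(s-)+W[s,t]-W_{D_k}[s,t]-(t-s).
$$

\textbf{b)} If $K_\F>m$ on $[s,t)$, then $\Sigma_m(t)\geq\Sigma_m(s)+W_{D'_m}(s,t]$.
\end{lemma}

\begin{proof}
\textbf{a)} The server works on the ranked workload $U_{(K)}$. As $K>k$, the sum $S_k$ decreases at unit rate between arrivals. Moreover, $S_k$ is the minimum of $\sum_{i\notin D}U_i$ over the sets $D$ of size $k$, and $D_k(u)$ attains this minimum just before $u$. An arrival at time $u$ therefore leaves $S_k$ unchanged if its flow is in $D_k(u)$, and otherwise increases it by at most its service time.

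\textbf{b)} A fast queue in service is the smallest of more than $m$ non-empty fast queues, so $\Sigma_m$ is constant between arrivals. Since $\Sigma_m$ is a maximum over subsets of $\F$ of size $m$, an arrival in $D'_m(u)$ increases it by its full service time.
\end{proof}

\begin{prop}
\label{large}
W.o.p.\ at all times and for all $1\leq k<N$, we have $S_k\leq CL^2N/k$, and any interval on which $K>k$ has length at most $CL^2N^2/k^2$.
\end{prop}

\begin{proof}
Suppose $K(t)>k$, and let $[s,t]$ be the longest interval ending at $t$ on which $K>k$. Then $S_k(s-)=0$. By \textbf{A.1}, the flows outside $D_k(u)$ have total load at most $1-k/(C_0N)$. Lemma~\ref{ranks}.a and \eqref{conc}, applied to the complement of $D_k$, give
$$
0\leq S_k(t)\leq L+L\sqrt{t-s}-\frac{k}{C_0N}(t-s).
$$
We conclude by \eqref{elem}.
\end{proof}

\subsection{Small queues and recent queues}

Let $Q_y(t)$ be the number of queues with workload in $(0,y]$, and fix $y_0>0$ with $\G(y_0)=1/2$. The proof of the first assertion below adapts the classical busy period argument for SRPT \cite{SM}.

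\begin{prop}
\label{small}
Each of the following holds w.o.p.\ at all times.

\textbf{a)} Let $y\geq y_0$ be deterministic, with $v=\G(y)\geq1/N$. Then $Q_y\leq CL^2/v$, and any interval on which $Q_y>0$ has length at most $CL^2/v^2$.

\textbf{b)} We have $K\leq CL^2\sqrt N$.

\textbf{c)} Let $\Delta=N^{1-\alpha}$ with $0<\alpha<1/2$ fixed. The number of non-empty queues with age at most $\Delta$ does not exceed $CL^2\sqrt\Delta$.
\end{prop}

\begin{proof}
\textbf{a)} Let $\widehat U$ be the total workload of the queues counted by $Q_y$. Suppose $Q_y(t)>0$, and let $[s,t]$ be the longest interval ending at $t$ on which $Q_y>0$. At time $s$, at most one queue enters $(0,y]$ through an arrival and at most one through service. Hence $Q_y(s)\leq2$ and $\widehat U(s)\leq2y\leq2L$, where the last bound follows from $\G(y)\geq1/N$.

During $[s,t]$ the server works only on queues counted by $Q_y$, and $\widehat U$ can be increased only by jobs of size at most $y$. By \textbf{A.3}, the jobs larger than $y$ have load at least $\beta^2y_0v$. Applying \eqref{conc} to all flows with $\varphi(x)=x\mathbf{1}_{\{x\leq y\}}$, we obtain
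$$
0\leq\widehat U(t)\leq3L+L\sqrt{t-s}-\beta^2y_0v\,(t-s).
$$
By \eqref{elem}, $t-s\leq CL^2/v^2$ and $\widehat U(t)\leq CL^2/v$.

For $y=y_0$, the number $Q_{y_0}(t)$ is at most $2$ plus the number of arrivals in an interval of length $CL^2$. Thus $Q_{y_0}\leq CL^2$, by \eqref{conc} with $\varphi=1$. For general $y$, we then use $Q_y\leq Q_{y_0}+\widehat U/y_0$.

\textbf{b)} We have $K\leq k+Q_{y_0}+S_k/y_0$. Take $k=\lceil\sqrt N\rceil$ and apply Proposition~\ref{large}.

\textbf{c)} By continuity, we can choose $y$ with $\G(y)=\Delta^{-1/2}$. By \textbf{a)}, at most $CL^2\sqrt\Delta$ queues have a workload in $(0,y]$. Consider a queue which, at time $t$, has age at most $\Delta$ and workload above $y$. During $[t-\Delta,t]$, it has received either a job larger than $y$, or a job which found it non-empty.

Jobs of the first kind arrive at rate at most $C_0\Delta^{-1/2}$. Applying \eqref{chernoff} to the cells of a grid with mesh $\Delta$ shows that there are at most $C\sqrt\Delta$ of them. For jobs of the second kind, apply \eqref{conc} with $\varphi=1$ to the set of non-empty queues, whose size is bounded by \textbf{b)}. Their number is at most $CL^2(1+\Delta/\sqrt N)\leq CL^2\sqrt\Delta$.
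\end{proof}

\section{Presence of fast flows}
\label{FAST}

The queues which are non-empty at a given time have been selected through their past inputs, so these inputs cannot be treated as typical. We get around this by showing that nearly every such queue, if it is not fast, forces many bulk queues to be non-empty, whatever the other flows do.

\subsection{Preliminary results}

\begin{lemma}
\label{shield}
Suppose that queue $\sharp j$ is non-empty on $[s,t]$, and that
$$
U_l(s)+W_l(s,u]>U_j(s)+W_j(s,u]\qquad\text{for all }u\in[s,t].
$$
Then $U_l>U_j$ on $[s,t]$.
\end{lemma}

\begin{proof}
As long as $U_l>U_j>0$, queue $\sharp l$ is not served. Its workload then equals the left-hand side above, while $U_j$ is at most the right-hand side. The inequality $U_l>U_j$ is therefore preserved both between arrivals and at each of the finitely many arrivals.
\end{proof}

For a time $u$ and a flow $j$, define the rescaled future input $w_{j,u}(x)=W_j(u,u+Nx]$, $x\geq0$. For a deterministic path $w$, set
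$$
\pi(w)=\min_{l\in\B}\P\big(w_{l,0}(x)\geq w(x)\text{ for all }x\geq0\big).
$$

\begin{lemma}
\label{ahead}
There is $\kappa\in(0,1]$, independent of $N$, such that $\P(\pi(w_{j,0})<z)\leq Cz^\kappa$ for all $j\notin\F$ and all $z\in(0,1)$.
\end{lemma}

The proof is given in Appendix~\ref{AppB}.

\subsection{The key estimate}

We can now solve \textbf{Problem \ref{prob2}}.

\begin{prop}
\label{key}
For every $\gamma\in(0,1/2)$, there is $\gamma'\in(0,\gamma)$ such that, w.o.p.\ at all times $t$,
$$
K_\F(t)\leq N^{1/2-\gamma}\quad\Longrightarrow\quad K(t)\leq N^{1/2-\gamma'} .
$$
\end{prop}

\begin{proof}
Set $\alpha=\kappa\gamma/8$ and
$$
m=N^{1/2-\gamma},\quad M=N^{1/2-\gamma/2},\quad z=N^{-\gamma/4},\quad \Delta=N^{1-\alpha},\quad \Lambda=N^{1+\alpha/4}.
$$
Since $M/\Delta\to0$, we can choose $y$ with $\G(y)=16M/(\beta^2\Delta)$. Multiples of $\Delta/2$ are called grid times. For $j\notin\F$ and a grid time $u$, the pair $(j,u)$ is called \emph{exceptional} if $U_j(u)>0$ and $\pi(w_{j,u})<z$. The following three properties hold w.o.p.\ at all grid times $u$.

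\smallskip
\textbf{(i)} \emph{At least $M$ bulk flows bring a job larger than $y$ during $(u-\Delta/2,u]$.}

Indeed, they do so independently, each with probability at least $1-e^{-\beta\G(y)\Delta/(2N)}\geq4M/(\beta N)$. As $|\B|\geq\beta N$, the claim follows from \eqref{chernoff}.

\smallskip
\textbf{(ii)} \emph{At most $CL^2z^\kappa\sqrt N$ pairs $(j,u)$ are exceptional.}

The paths $w_{j,u}$ are mutually independent and independent of $\mathcal{G}_u$. By Lemma~\ref{ahead}, the number of exceptional pairs is therefore, given $\mathcal{G}_u$, a sum of independent Bernoulli variables with mean at most $Cz^\kappa K(u)$. We apply \eqref{chernoff} and Proposition~\ref{small}.b.

\smallskip
\textbf{(iii)} \emph{Let $j\notin\F$ with $U_j(u)>0$, and suppose that $(j,u)$ is not exceptional. If at least $M$ bulk queues are strictly larger than queue $\sharp j$ at time $u$, then $K_\F>m$ from time $u$ on, for as long as queue $\sharp j$ remains non-empty.}

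To see this, condition on $\mathcal{G}_u$ and $w_{j,u}$, which determine whether the hypotheses hold. For the bulk flows $l$ with $U_l(u)>U_j(u)$, the events $\{w_{l,u}\geq w_{j,u}\}$ are then independent, each with probability at least $z$. By \eqref{chernoff}, at least $Mz/2-L>m$ of them occur. Lemma~\ref{shield} applies to each of the corresponding flows.

\smallskip
Now let $K_\F(t)\leq m$. We assign each non-empty queue $j\notin\F$ to the first of the following groups to which it belongs. By its first job, we mean the job that opened its current busy period.
\begin{itemize}
\item \emph{Its age exceeds $\Lambda$.} All such queues are non-empty throughout $[t-\Lambda,t]$. By Proposition~\ref{large}, their number is at most $CLN/\sqrt\Lambda=CLN^{1/2-\alpha/8}$.
\item \emph{Its age is at most $\Delta$.} By Proposition~\ref{small}.c, there are at most $CL^2N^{1/2-\alpha/2}$ such queues.
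\item \emph{It received another job within time $\Delta$ of its first job.} That job arrived during $[t-\Lambda,t]$ and joined a non-empty queue with age at most $\Delta$. Apply \eqref{conc} with $\varphi=1$ to the set of such queues, whose size is bounded by Proposition~\ref{small}.c. This group has at most $CL^2\sqrt\Delta\,\Lambda/N=CL^2N^{1/2-\alpha/4}$ members.
\item \emph{Its first job is larger than $y$.} By \eqref{chernoff} applied to the grid cells, the number of such jobs during $[t-\Lambda,t]$ is at most $C\Lambda M/\Delta\leq CN^{1/2-11\alpha/4}$, where we used $\gamma\geq8\alpha$.
\item \emph{None of the above.} There is then a grid time $u\in[t-\Lambda,t]$ such that $0<U_j\leq y$ on $(u-\Delta/2,u]$ and $U_j>0$ on $[u,t]$. No queue with workload above $y$ is served during $(u-\Delta/2,u]$. By \textbf{(i)}, at least $M$ bulk queues are thus strictly larger than queue $\sharp j$ at time $u$. Since $K_\F(t)\leq m$, property \textbf{(iii)} shows that $(j,u)$ is exceptional. By \textbf{(ii)}, this group has at most $C(\Lambda/\Delta)L^2z^\kappa\sqrt N=CL^2N^{1/2-3\alpha/4}$ members.
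\end{itemize}
Adding these five bounds to $m$ gives $K(t)\leq N^{1/2-\gamma'}$ with $\gamma'=\alpha/9$.
\end{proof}

\section{The SQF queue with many flows}
\label{MAIN}

We first determine which queues can be large (Section~\ref{IP}) and then reduce the ranked workloads to the aggregate queue (Section~\ref{RAQ}). The empty queue probability and the limit laws are treated in Sections~\ref{EQP} and~\ref{LQA}.

\subsection{Implicit priority}
\label{IP}

\begin{theorem}
\label{protect}
Assume \textbf{A.1}--\textbf{A.3}, and let $\delta_0,\eta>0$. W.o.p.\ at all times, every flow $i$ which is smooth or satisfies $r_i\leq r-\delta_0$ has workload $U_i\leq N^\eta$, and the busy periods of its queue last at most $N^{1+\eta}$.
\end{theorem}

By Proposition~\ref{small}.b, these flows together hold at most $N^{1/2+o(1)}$ units of work. The mean total workload is of order $1/(1-\varrho)$, which may be an arbitrarily large power of $N$.

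\begin{proof}
Consider first the smooth flows. Fix an integer $n$ and let $y=y_0+nC_0$, so that $\G(y)$ is a positive constant. By Proposition~\ref{small}.a, a workload cannot remain in $(0,y]$ for longer than $CL^2$. To go from $0$ to above $y$, a smooth queue must therefore receive more than $n$ jobs within a time $CL^2$. The probability that some flow does so in $[-N^q,N^q]$ is at most $CN^{q+1}(L^2/N)^n$. As $n$ is arbitrary, the claim follows for smooth flows.

For the other flows, we may assume that $\eta<1$ and $\delta_0=3\delta$, with $\delta$ as in Section~\ref{ASS}. It suffices to bound their busy periods: \eqref{single} then gives $U_i\leq CN^\eta$, and $\eta$ is arbitrary. Set
$$
k=\lfloor N^{1/2-\eta/3}\rfloor,\qquad m=\lfloor N^{1/2-\eta/4}\rfloor,\qquad \Gamma=(r+1)/\delta,
$$
and let $\gamma'$ be given by Proposition~\ref{key} for $\gamma=\eta/4$. Fix integers $q,n_0\geq1$. We work on the event, of overwhelming probability, on which the preceding estimates hold in $[-N^{q+2},N^{q+2}]$.

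Suppose that a queue $\sharp i$ with $r_i\leq r-3\delta$ becomes non-empty at a time $g\in[-N^q,N^q]$ and remains so on $[g,g+N^{1+\eta}]$. Let $s=\lceil g\rceil$ and
$$
x_n=(2\Gamma)^nL^3,\qquad J_n=[s+Nx_n,\,s+N\Gamma x_n],\qquad1\leq n\leq n_0 .
$$

\textbf{Step 1.} \emph{Each $J_n$ contains a time at which $K_\F\leq m$.}

Suppose instead that $K_\F>m$ on $J_n=[t_1,t_2]$, and put $h=(\Gamma-1)x_n\geq L^3$. By Lemma~\ref{ranks}.b and \eqref{conc},
$$
\Sigma_m(t_2)\geq\Sigma_m(t_1)+(r-2\delta-o(1))\,mh .
$$
By \eqref{single}, no flow brings more than $Ch$ during $J_n$, so that $\Sigma_k(t_2)\leq\Sigma_k(t_1)+Ckh$. Since $\Sigma_m(t_1)\geq\Sigma_k(t_1)$ and $k=o(m)$, we obtain
$$
\Sigma_m(t_2)-\Sigma_k(t_2)\geq(r-2\delta-o(1))\,mh .
$$
The left-hand side is the sum of the fast workloads with ranks $k+1,\dots,m$. The $k+1$ largest fast workloads at time $t_2$ are therefore all at least $(r-2\delta-o(1))(\Gamma-1)x_n$. On the other hand, \eqref{conc} gives
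$$
U_i(t_2)\leq W_i[s-1,t_2]\leq(r-3\delta+o(1))\,\Gamma x_n .
$$
As $(r-2\delta)(\Gamma-1)-(r-3\delta)\Gamma=1+2\delta$, these $k+1$ workloads exceed $U_i(t_2)$ by at least $x_n\geq L^3$.

This lead is never lost. Indeed, \eqref{single} with $\varepsilon=\delta/2$ gives $W_l(t_2,u]-W_i(t_2,u]\geq-CL^2$ for all $l\in\F$ and $t_2\leq u\leq g+N^{1+\eta}$. By Lemma~\ref{shield}, we thus have $K>k$ on $[t_2,g+N^{1+\eta}]$. This interval has length at least $N^{1+\eta}/2$, whereas Proposition~\ref{large} allows at most $CL^2N^{1+2\eta/3}$, a contradiction.

\smallskip
\textbf{Step 2.} \emph{The aggregate input realizes $n_0$ successive unlikely events.}

Define the stopping times $\tau_0=s$ and
$$
\tau_n=\inf\big\{t\geq\max(s+Nx_n,\,\tau_{n-1}+N)\mid K(t)\leq N^{1/2-\gamma'}\big\}.
$$
Since $x_{n+1}\geq\Gamma x_n+1$, Step 1 and Proposition~\ref{key} show by induction that $\tau_n\in J_n$ for $1\leq n\leq n_0$. On $[\tau_n,\tau_n+N]$, we have $0<U_i\leq L^4$ by \eqref{single}. The server therefore always works on a queue with workload at most $L^4$, and $\sum_j\min(U_j,L^4)$ decreases at unit rate between arrivals. This sum is non-negative, and at time $\tau_n$ it is at most $H=L^4N^{1/2-\gamma'}$. Hence each of the events
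$$
E_n(s)=\big\{W(\tau_n,\tau_n+t]-t\geq-H\ \text{ for all }t\in[0,N]\big\},\qquad1\leq n\leq n_0,
$$
occurs. Note that $\tau_n$ and $E_n(s)$ are defined for every integer $s$, without reference to $i$ or $g$.

\smallskip
\textbf{Step 3.} \emph{Probability of these events for a deterministic $s$.}

Let $\psi(\theta)=\theta-\sum_j\lambda_j(1-\E e^{-\theta\T_j})$. Keeping only the bulk jobs larger than $y_0$, we find for $0\leq\theta\leq1/y_0$ that
$$
\psi(\theta)\geq\sum_j\lambda_j\E\big[e^{-\theta\T_j}-1+\theta\T_j\big]\geq\beta^2y_0^2\theta^2/6 .
$$
Hence $\psi(\theta)=1/N$ for some $0<\theta\leq C/\sqrt N$. The process $W(0,t]-t$ has negative drift and no negative jumps; let $\tau$ be its hitting time of $-2H$. Stopping the martingale $\exp(-\theta(W(0,t]-t)-t/N)$, which is bounded up to time $\tau$, gives $\E e^{-\tau/N}=e^{-2\theta H}$. Consequently,
$$
\P(\tau>N)\leq\frac{1-e^{-2\theta H}}{1-e^{-1}}\leq\frac{CH}{\sqrt N}\leq N^{-\gamma'/2}.
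$$
Since $E_n(s)\in\mathcal{G}_{\tau_{n+1}}$, the strong Markov property yields $\P(\bigcap_{n\leq n_0}E_n(s))\leq N^{-n_0\gamma'/2}$. Summing over the integers $s\in[-N^q,N^q]$ gives a bound $3N^{q-n_0\gamma'/2}$. As $n_0$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Reduction to the aggregate queue}
\label{RAQ}

By an \emph{arbitrary policy}, we mean any family of non-negative processes $\widetilde U_i$ which satisfy \eqref{path} with the same input and with service rates $\widetilde I_i\geq0$, $\sum_i\widetilde I_i\leq1$. Such a policy may use the traffic parameters and even the future input. We define $\widetilde S_k$ and $\widetilde K$ accordingly.

\begin{theorem}
\label{collapse}
Assume \textbf{A.1}--\textbf{A.4}, and let $0<\delta<r$ and $\eta>0$.

\textbf{a)} W.o.p.\ at all times $t$ and for all $0\leq k<N$,
\begin{equation}
\label{sandwich}
V_{k(r+\delta)/N}(t)-N^{1/2+\eta}\leq S_k(t)\leq V_{k(r-\delta)/N}(t)+N^{1/2+\eta}.
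\end{equation}

\textbf{b)} If moreover $\max_ir_i\to r$, the lower bound also holds for $\widetilde S_k(t)$, $k\leq\sqrt N$, under an arbitrary policy.
\end{theorem}

\begin{proof}
\textbf{a)} Since $S_0=V_0$, we may take $k\geq1$. Set $y=N^{\eta/2}$. By Theorem~\ref{protect} and \textbf{A.4}, any queue with workload above $y/2$ satisfies $|r_i-r|\leq\delta/2$. By Proposition~\ref{small}.b, we have $Ky\leq\frac12N^{1/2+\eta}$ at all times.

We start with the upper bound. At a time when $K\leq k$ or $U_{(k)}\leq y$, we have $S_k\leq Ky$ and the bound holds. Otherwise, let $[s,t]$ be the longest interval ending at $t$ on which both $K>k$ and $U_{(k)}>y$. Then $S_k(s-)\leq\frac12N^{1/2+\eta}$. For $u\in(s,t]$, all flows in $D_k(u)$ satisfy $r_i\geq r-\delta/2$. With $x=k(t-s)/N$, estimate \eqref{conc} thus gives
$$
W_{D_k}[s,t]\geq(r-\delta/2)x-L(1+\sqrt x)\geq(r-\delta)x-CL^2 .
$$
By Lemma~\ref{ranks}.a,
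$$
S_k(t)\leq N^{1/2+\eta}+W[s,t]-\Big(1+\frac{k(r-\delta)}N\Big)(t-s),
$$
and the upper bound follows from \eqref{Va}.

For the lower bound, note that for any set $A$ of flows and any $s\leq t$,
\begin{equation}
\label{cons}
\sum_{i\notin A}U_i(t)\geq W[s,t]-(t-s)-\sum_{i\in A}W_i[s,t].
\end{equation}
Let $A$ consist of those among the $k$ largest queues at time $t$ whose workload exceeds $y$. The left-hand side of \eqref{cons} is at most $S_k(t)+K(t)y$. Since $|A|\leq\min(k,K(t))$, estimate \eqref{single} gives
$$
\sum_{i\in A}W_i[s,t]\leq\frac{k(r+\delta)}N(t-s)+CL^2K(t).
$$
Now take the supremum over $s\in[t-N^{2C_0+1},t]$, which suffices in \eqref{Va} by Lemma~\ref{input}.b. As $K(t)(y+CL^2)\leq N^{1/2+\eta}$, the lower bound follows.

\textbf{b)} Inequality \eqref{cons} holds under an arbitrary policy. Take for $A$ its $k$ largest queues. All flows now satisfy $r_i\leq r+\delta/2$, so the same computation applies, with an error of at most $CL^2k$.
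\end{proof}

\subsection{Empty queue probability}
\label{EQP}

\begin{prop}
\label{empty}
Under \textbf{A.1}--\textbf{A.3}, the SQF policy satisfies
$$
\frac1N\sum_{i=1}^N\P(U_i=0)\geq1-\frac{C(\log N)^4}{\sqrt N}.
$$
If moreover $1-\varrho\leq N^{-1/2}$, then $\P\big(\widetilde K\geq\sqrt N/(\log N)^6\big)\to1$ under an arbitrary policy, and in particular under SQF.
\end{prop}

\begin{proof}
The first assertion follows from Proposition~\ref{small}.b. For the second, apply \eqref{cons} at $t=0$, with $A$ the set of non-empty queues. Together with \eqref{single}, this gives w.o.p.
$$
CL^2\widetilde K\geq\sup_{0\leq t\leq N}\big(W[-t,0]-t\big)\geq\sqrt N\sup_{0\leq u\leq1}\Big(\frac{W[-Nu,0]-\varrho Nu}{\sqrt N}-u\Big).
$$
By \textbf{A.1} and \textbf{A.3}, the variance $\sum_i\lambda_i\E\T_i^2$ is bounded away from $0$ and $\infty$, and $\sum_i\lambda_i\E\T_i^3$ is bounded. Consider any subsequence along which the variance has a limit $\sigma^2$. The last supremum then converges in law to $\sup_{u\leq1}(\sigma B(u)-u)$, where $B$ is a standard Brownian motion. This limit is almost surely positive, so $\widetilde K\geq\sqrt N/L^3$ with probability tending to $1$.
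\end{proof}

\subsection{Large queue asymptotics}
\label{LQA}

Let $B$ be a standard Brownian motion and $\sigma>0$, and define
$$
\Psi(a)=\sup_{u\geq0}\big(\sigma B(u)-au\big),\qquad a>0 .
$$
We use the following result of Groeneboom \cite{Gro}, in the form given in \cite[Corollary 3]{PU}. The least concave majorant of $\sigma B$ on $[0,\infty)$ is made of linear faces, whose slopes $b$ and lengths $\ell$ form a Poisson process on $(0,\infty)^2$ with intensity
\begin{equation}
\label{faces}
(2\pi\sigma^2\ell)^{-1/2}\,e^{-b^2\ell/(2\sigma^2)}\,\mathrm{d}b\,\mathrm{d}\ell .
\end{equation}
It follows that $\Psi(a)=\sum\ell\,(b-a)^+$, where the sum runs over all faces. The function $\Psi$ is convex, and its right derivative is $-\Theta(a)$, where
$$
\Theta(a)=\sum\ell\,\mathbf{1}_{\{b>a\}} .
$$

\begin{theorem}
\label{limit}
Assume \textbf{A.1}--\textbf{A.4}, and suppose that $\sum_i\lambda_i\E\T_i^2\to\sigma^2$.

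\textbf{a)} Let $N(1-\varrho)\to c\in(0,\infty)$ and set $a_k=c+kr$. For every $p\geq 1$, the vector $(U_{(k)}/N)_{k\leq p}$ converges in law, with all its moments, to $(X_k)_{k\leq p}$, where $X_k=\Psi(a_{k-1})-\Psi(a_k)$. For $s_1,\dots,s_p\geq0$,
\begin{equation}
\label{laplace}
\E\exp\Big(-\sum_{k=1}^ps_kX_k\Big)=\frac{2c}{a_p+R_p}\prod_{k=1}^p\frac{a_k+\sigma^2s_k+R_k}{a_{k-1}+\sigma^2s_k+R_{k-1}},
\end{equation}
with $R_k=\sqrt{a_k^2+2\sigma^2r(s_1+\dots+s_k)}$ and $R_0=c$. Moreover, $\E X_k=\sigma^2r/(2a_{k-1}a_k)$.

\textbf{b)} In the setting of \textbf{a)}, suppose also that $\max_ir_i\to r$. Then under an arbitrary policy, $\P(\widetilde S_k<S_k-\varepsilon N)\to0$ for all fixed $k\geq 1$ and $\varepsilon>0$.

\textbf{c)} Let $n=n(N)\to\infty$, with $n\leq N^{1/2-\varepsilon}$ for some $\varepsilon>0$, and let $N(1-\varrho)/n\to c\in[0,\infty)$. Then, in the sense of finite-dimensional distributions,
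$$
\Big(\frac{n^2}N\,U_{(\lceil nx\rceil)}\Big)_{x>0}\Longrightarrow\big(r\,\Theta(c+rx)\big)_{x>0}.
$$
The limit is a positive step function. For $0<x<x'$, it is constant on $[x,x']$ with probability $(c+rx)/(c+rx')$.
\end{theorem}

\begin{proof}
We treat all cases together, taking $n=1$ in \textbf{a)} and \textbf{b)}. Set $c_N=N(1-\varrho)/n$ and
$$
B_N(u)=\frac nN\Big(W\big[-uN^2/n^2,0\big]-\varrho\,uN^2/n^2\Big),\qquad u\geq0 .
$$
Definition \eqref{Va} then reads
$$
\frac nN\,V_{nx/N}=\sup_{u\geq0}\big(B_N(u)-(c_N+x)u\big).
$$
The process $B_N$ is a centered L\'evy process. Its variance per unit time tends to $\sigma^2$ and its L\'evy measure has third moment $O(n/N)$, so it converges in law to $\sigma B$, uniformly on compact intervals. Kolmogorov's inequality on the intervals $[2^jT,2^{j+1}T]$ gives
$$
\P\big(B_N(u)>au\text{ for some }u\geq T\big)\leq C/(a^2T).
$$
Hence $(n/N)V_{nx_N/N}\Rightarrow\Psi(c+x)$ whenever $0\leq x_N\to x$ and $c+x>0$, jointly for finitely many such sequences.

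Apply \eqref{sandwich} with $\eta$ so small that $nN^{\eta-1/2}\to0$, and then let $\delta\downarrow0$. By the continuity of $\Psi$, we obtain
\begin{equation}
\label{Sconv}
\frac nN\,S_{k_N}\Longrightarrow\Psi(c+rx)\qquad\text{whenever }k_N/n\to x\text{ and }c+rx>0,
\end{equation}
again jointly.

\smallskip
\textbf{a)} Convergence in law follows from \eqref{Sconv}, since $U_{(k)}=S_{k-1}-S_k$. By \textbf{A.1}, we have $\log\E e^{\theta(W(0,1]-1)}\leq-(1-\varrho)\theta+C\theta^2$ for small $\theta>0$. The maximal inequality for supermartingales then gives $\P(V_0>x)\leq e^{-(1-\varrho)x/C}$. As $U_{(k)}\leq V_0$, all moments converge. The value of $\E X_k$ follows from $\E\Psi(a)=\sigma^2/(2a)$.

To prove \eqref{laplace}, write $\sum_ks_kX_k=\sum\ell f(b)$, where the second sum runs over all faces and
$$
f(b)=\sum_{k=1}^ps_k\big[(b-a_{k-1})^+-(b-a_k)^+\big].
$$
For $\theta\geq0$, we have
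\begin{equation}
\label{gauss}
\int_0^\infty(2\pi\sigma^2\ell)^{-1/2}e^{-b^2\ell/(2\sigma^2)-\theta\ell}\,\mathrm{d}\ell=\frac1{\sqrt{b^2+2\sigma^2\theta}} .
\end{equation}
The exponential formula for the Poisson process \eqref{faces} therefore yields
$$
\log\E\exp\Big(-\sum_{k=1}^ps_kX_k\Big)=\int_c^\infty\Big(\frac1{R(b)}-\frac1b\Big)\mathrm{d}b,\qquad R(b)=\sqrt{b^2+2\sigma^2f(b)} .
$$
Note that $R(a_k)=R_k$. On $[a_{k-1},a_k]$, the function $f$ is affine with slope $s_k$, so $1/R$ has the primitive $\log(b+\sigma^2s_k+R(b))$. This produces the $k$-th factor in \eqref{laplace}. On $[a_p,\infty)$, a primitive is $\log(b+R(b))$. Combined with the integral of $-1/b$ over $[c,\infty)$, it produces the factor $2c/(a_p+R_p)$.

\smallskip
\textbf{b)} By both parts of Theorem~\ref{collapse}, we have w.o.p.
$$
S_k-\widetilde S_k\leq V_{k(r-\delta)/N}-V_{k(r+\delta)/N}+2N^{3/4}.
$$
After division by $N$, the right-hand side converges in law to $\Psi(a_k-k\delta)-\Psi(a_k+k\delta)$, which tends to $0$ with $\delta$.

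\smallskip
\textbf{c)} Let $0<h<x$, $k=\lceil nx\rceil$ and $j=\lceil nh\rceil$. Since the ranked workloads are non-increasing,
$$
\frac{S_k-S_{k+j}}j\leq U_{(k)}\leq\frac{S_{k-j}-S_k}j .
$$
After multiplication by $n^2/N$, the two bounds converge by \eqref{Sconv} to the right and left difference quotients, with step $h$, of the function $x\mapsto-\Psi(c+rx)$. Almost surely no face has slope $c+rx$, so both quotients tend to $r\Theta(c+rx)$ as $h\downarrow0$. The same argument applies jointly to finitely many values of $x$.

Finally, \eqref{gauss} with $\theta=0$ shows that the slopes form a Poisson process with intensity $\mathrm{d}b/b$. Hence $\Theta$ is a positive step function, and it is constant on $[a,a']$ with probability $a/a'$.
\end{proof}

\begin{remark}
For the largest queue, \eqref{laplace} reads
$$
\E e^{-sX_1}=\frac{2c}{2c+\sigma^2s}\cdot\frac{c+r+\sigma^2s+R_1}{c+r+R_1},\qquad R_1=\sqrt{(c+r)^2+2\sigma^2rs}.
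$$
At $s=-2c/\sigma^2$, the second numerator equals $r-c+|r-c|$. The singularity closest to the origin is thus a simple pole if $c<r$, and the branch point of $R_1$ if $c\geq r$. The same alternative was found in \cite{GS1} for two symmetric queues, where it occurs at $\varrho=1/2$.
\end{remark}

\section{Conclusion}
\label{CL}

For many light-tailed Poisson flows with comparable loads, SQF provides the implicit priority for which it was designed. Under \textbf{A.1}--\textbf{A.4}, only flows with load close to $r/N$ build up workloads larger than $N^{o(1)}$. The ranked workloads are given by a family of $M/G/1$ queues fed by the aggregate input, and their limit law depends on the traffic only through the three numbers $c$, $r$ and $\sigma$.

Several questions remain open. The limit laws stop just short of rank $\sqrt N$, where we expect the service time distribution to matter, and we have determined the number of non-empty queues only up to logarithmic factors. Assumption \textbf{A.3} requires a positive fraction of bulk flows; we do not know how much faster than the others a single flow must be for SQF to single it out. Heavy-tailed service times and non-Poisson arrivals are not covered.

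\appendix

\section{Proof of Lemma \ref{input}}
\label{AppA}

\textbf{a)} By \textbf{A.1}, there is a constant $\theta_0>0$ such that
$$
\lambda_i\E\big[e^{\theta\varphi(\T_i)}-1-\theta\varphi(\T_i)\big]\leq C\theta^2/N\qquad\text{for }|\theta|\leq\theta_0 ,
$$
uniformly in $i$ and $\varphi$. Fix $s<t$, put $v=d(t-s)/N$, and let $Z$ be the difference on the left-hand side of \eqref{conc}. Since $D$ is predictable, the exponential supermartingale of the marked Poisson input gives
\begin{equation}
\label{mgf}
\E e^{\theta Z}\leq e^{C\theta^2v},\qquad|\theta|\leq\theta_0 .
\end{equation}
Taking $\theta=\pm\theta_0/(1+\sqrt v)$, we obtain
$$
\P\big(|Z|>\tfrac18L(1+\sqrt v)\big)\leq Ce^{-\theta_0L/8}.
$$
Thus $|Z|\leq\frac18L(1+\sqrt v)$ holds w.o.p.\ for all integers $s<t$ in a polynomial window. In particular, on each unit interval with integer endpoints, both terms of the difference are at most $C+L/4$. A general interval is the union of an interval with integer endpoints (possibly empty) and of parts of at most two such unit intervals. This proves \eqref{conc}.

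\textbf{b)} Let $T=N^{2C_0+1}$. If the system is non-empty throughout $[t-T,t]$, its current busy period began at a time $s\leq t-T$, and $W[s,t]\geq t-s$. With $n=\lceil t\rceil$, we then have $W[n-j,n]\geq j-2$ for some integer $j\geq T$. Apply \eqref{mgf} to all flows, with $\theta$ a small constant multiple of $N^{-C_0}$. By \textbf{A.2}, this event has probability at most $C\exp(-jN^{-2C_0}/C)$. The sum over $j\geq T$ and $|n|\leq N^q+1$ is smaller than any power of $1/N$. \qed

\section{Proof of Lemma \ref{ahead}}
\label{AppB}

Write $w=w_{j,0}$, and let $Z=w_{l,0}$ for some $l\in\B$. These are independent compound Poisson processes. Their jumps larger than $x$ occur at rates $\nu_j(x)\leq C_0\G(x)$ and $\nu_l(x)\geq\beta\G(x)$, and their mean rates are $r_j<r-2\delta$ and $r_l\geq r-\delta$. We make $Z$ outbid each jump of $w$ during an initial period, after which its larger mean keeps it ahead.

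Set $r'=r-5\delta/3$ and $r''=r-4\delta/3$, and define
$$
H=\sup_{x\geq0}\big(w(x)-r'x\big),\qquad H'=\sup_{x\geq0}\big(r''x-Z(x)\big).
$$
By \textbf{A.1}, there is a constant $\theta>0$ such that $e^{\theta(w(x)-r'x)}$ and $e^{\theta(r''x-Z(x))}$ are supermartingales. Both $\P(H>h)$ and $\P(H'>h)$ are therefore at most $e^{-\theta h}$. With $h_0=(\log2)/\theta$, the event $A_1=\{H'\leq h_0\}$ has probability at least $1/2$. On $A_1$, we have
$$
Z(x)\geq r''x-h_0\geq r'x+H\geq w(x)\qquad\text{for all }x\geq x_*=3(H+h_0)/\delta .
$$

Add to $w$ independent fictitious jumps of size $0$, so that its total jump rate becomes $C_0$. Let $0=x_0<x_1<x_2<\cdots$ denote the origin and the jump times, let $b_1,b_2,\dots$ be the jump sizes, and let $n$ be the number of jumps in $(0,x_*]$. Let $A_2$ be the event that, for every $1\leq p\leq n$, the process $Z$ has a jump larger than $b_p$ in $(x_{p-1},x_p)$. On $A_2$, we have $Z\geq w$ on $[0,x_*]$.

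Given the sequence $(x_p,b_p)$, the event $A_2$ has probability at least $\prod_{p\leq n}e^{-\chi_p}$, where
$$
e^{-\chi_p}=1-\exp\big(-\beta\,(x_p-x_{p-1})\,\G(b_p)\big).
$$
Both $A_1$ and $A_2$ are increasing events for the Poisson process of jumps of $Z$. By the Harris--FKG inequality \cite[Theorem 20.4]{LP}, two such events are non-negatively correlated. The resulting lower bound on their joint probability does not depend on $l$, so that
\begin{equation}
\label{pibound}
-\log\pi(w)\leq\log2+\sum_{p=1}^n\chi_p .
\end{equation}

The variables $\chi_p$ are i.i.d. The gap $x_p-x_{p-1}$ is exponential with rate $C_0$ and is independent of $b_p$. Since $\P(b_p>x)\leq\G(x)$ for $x\geq0$ and $\G$ is continuous, we have $\P(\G(b_p)<v)\leq v$ for $0<v\leq1$, and hence $\E[\G(b_p)^{-1/2}]\leq2$. Using $1-e^{-x}\geq\frac12\min(x,1)$, we deduce that $\E e^{\chi_p/2}\leq C_1$ for some constant $C_1>1$.

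Choose $\varepsilon>0$ with $C_1^\varepsilon\leq e^{1/4}$. For $u>0$, inequality \eqref{pibound} gives
$$
\P\big(-\log\pi(w)>u\big)\leq\P(n>\varepsilon u)+\P\Big(\sum_{p\leq\varepsilon u}\chi_p>u-\log2\Big).
$$
By Markov's inequality, the last term is at most $\sqrt2\,e^{-u/4}$. If $n>\varepsilon u$, then either $x_*>\varepsilon u/(2C_0)$, or a Poisson variable with mean $\varepsilon u/2$ exceeds $\varepsilon u$. Both events have probabilities which decay exponentially in $u$, uniformly in $j$ and $N$. Thus $\P(-\log\pi(w)>u)\leq Ce^{-\kappa u}$ for some $\kappa\in(0,1]$, which is the claim. \qed

\end{document}
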